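# Probability Values Matter in Approximate Generalized Model Counting for Duals of Unions of Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of approximating, with small relative error, the probability that a fixed Union of Conjunctive Queries (UCQ) is false on a tuple-independent database. For probabilities in $\{0,1/2,1\}$ this is the approximate version of generalized model counting for the dual query. Kenig and Suciu showed that, for exact evaluation, these three values are as hard as arbitrary ones, and that any constant $c\in(0,1)$ may replace $1/2$. We show that, unless P = NP, neither statement extends to approximation. Every bipartite query of Type I has a deterministic approximation scheme (FPTAS) on $\{0,1/2,1\}$. For every finite set of probabilities, some such query has an FPTAS on that set but is NP-hard to approximate in general. There is a UCQ with an FPTAS on $\{0,c,1\}$ for all rational $c\le 1/2$ that is NP-hard to approximate for all rational $c\in(1/2,1)$. Our main result concerns the value $1/2$ itself: unless P = NP, it is undecidable whether a UCQ that is hard for all $c\in(1/2,1)$ has an FPTAS at $c=1/2$. The queries have arity at most five and use no negation, equality or constants.

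## 1 Introduction

Let $Q$ be a fixed UCQ. The input to *generalized model counting* is a database in which some tuples are mandatory, and the task is to count the subsets that keep these tuples and satisfy the query. In probabilistic terms, each tuple is present independently with probability $0$, $1/2$ or $1$.

Dalvi and Suciu [5] gave a decidable classification of UCQs into *safe* queries, whose probability is computable in polynomial time, and *unsafe* queries, for which it is #P-hard. Kenig and Suciu [11] proved that unsafe queries stay hard on the probabilities $\{0,c,1\}$, for every fixed $c\in(0,1)$. For exact evaluation, then, the value of $c$ is irrelevant.

We ask whether this remains true when $\Pr(\neg Q)$ is only to be approximated. The answer is no. The complexity can change exactly at $c=1/2$, and no algorithm can tell on which side of the change $1/2$ lies, unless P = NP.

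### 1.1 Significance

Other work has pursued exact hardness with even fewer values. The set $\{0,1/2\}$ suffices for unsafe conjunctive queries without self-joins [3] and for unbounded homomorphism-closed graph queries [2]. Our results show that this insensitivity to the values is specific to exact evaluation. For example, the hardness proof in the body of [11] concerns bipartite queries of Type I, and we give an FPTAS for all of them on $\{0,1/2,1\}$.

Tractability is known to be undecidable for some exact counting problems on planar networks [16]. In our setting exact tractability is decidable, and so are equivalence and containment of the queries. The undecidability comes from the numerical value of the probability.

### 1.2 Exact vs. Approximate Duality

The *dual* of a UCQ is a universally quantified positive CNF, and the proofs in [11] are carried out for duals. The probability of the dual is $\Pr(\neg Q)$, after each tuple probability $p$ is replaced by $1-p$.

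For exact evaluation the two forms are interchangeable, but for relative error they are not. The value $\Pr(Q)$ always has a randomized approximation scheme (FPRAS) [10]. In contrast, $\Pr(\neg Q)$ for $Q=\exists x\exists y\,(R(x)\wedge S(x,y)\wedge T(y))$ already expresses the counting of independent sets in bipartite graphs [6]. So the question is about $\Pr(\neg Q)$, the probability that a database satisfies a set of denial constraints. We always give tuple probabilities for the UCQ form. The set $\{0,1/2,1\}$ is the same in both forms.

### 1.3 The Sign of the Small Determinant

The proof in [11] rests on a $2\times2$ *small matrix* of probabilities. Its determinant has degree at most two in each tuple probability, so three values detect whether it vanishes. For approximation we will exploit the *sign* of this determinant, which three values do not detect. All our threshold constructions start from the following example.

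**Lemma 1.1.** *Let $\omega$ be a random subset of seven tuples with probabilities in $\{0,c,1\}$, and let*
$$D=\Pr(|\omega|\le3)\Pr(|\omega|=0)-\Pr(|\omega|\le1)^2 .$$
*If $c\le1/2$, then $D\le0$. If $1/2<c<1$ and all seven probabilities are $c$, then $D>0$.*

*Proof.* If some probability is $1$, the first product vanishes. Otherwise let $d\le 7$ tuples have probability $c$, and put $w=c/(1-c)$. Then
$$D=(1-c)^{2d}\,dw\left(\frac{(d-1)(d-2)}{6}w^2-\frac{d+1}{2}w-1\right).$$
For $w\le1$ the last factor is at most $w^2(d-7)(d+1)/6\le0$. For $d=7$ it equals $(5w+1)(w-1)$. ∎

### 1.4 From Signs to Complexity

We build a query that is NP-hard to approximate if a given small determinant is ever positive, and has an FPTAS if it never is. A positive determinant, however tiny, lets a database force a long list of Boolean values to agree. Their individually weak effects then add up to a strong constraint. Without a positive determinant, the whole list transmits no more than one of its members could.

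The algorithm uses the correlation decay method of Weitz [15], with the treatment of unbounded degrees due to Li, Lu and Yin [12]. Sharp thresholds for approximation are known for the hard-core model on graphs of bounded degree [14, 15], and ferromagnetic systems with consistent fields have an FPRAS [9]. Here the input is an arbitrary database, so the degrees are unbounded and interactions of both signs can occur.

### 1.5 Connecting Signs and Arithmetic

At $c=1/2$, the inequality of Lemma 1.1 is tight for seven uncertain tuples and strict for one to six. We use this to penalize every database that contains only part of a prescribed group of tuples. On the remaining databases we can make the determinant a positive multiple of a polynomial of our choice, and so encode a Diophantine equation.

Reductions from Hilbert's tenth problem to inequalities between counts are due to Ioannidis and Ramakrishnan [8] and to Hatami and Norine [7]. The idea of extracting integers from the first three power sums appears in Blekherman, Raymond and Wei [4]. Those works may use arbitrary polynomial inequalities. We have only one inequality between four probabilities, and it must hold on all databases.

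### 1.6 Organization

Section 2 states the results. Section 3 treats queries of Type I. Section 4 turns the sign of a determinant into a complexity gap, and Section 5 shows that this sign is undecidable.

## 2 Problem Statement

A UCQ is a sentence built from relational atoms with $\wedge,\vee,\exists$, without constants or equality. Its *arity* is the largest arity of its symbols.

Let $\Pi\ni0$ be a finite set of rationals in $[0,1]$. A *$\Pi$-database* assigns a probability in $\Pi$ to every tuple over a finite domain, and tuples are present independently. Throughout, $c$ is a rational in $(0,1)$. The query and $\Pi$ are fixed, and the database is the input.

We call $Q$ *easy on $\Pi$* if $\Pr(\neg Q)$ has an FPTAS on $\Pi$-databases. This is a deterministic algorithm with relative error $\varepsilon$ that runs in time polynomial in the input and $1/\varepsilon$. We call $Q$ *hard on $\Pi$* if approximating $\Pr(\neg Q)$ within a factor $2$ on $\Pi$-databases is NP-hard under Turing reductions. A hard query has no FPTAS unless P = NP, and no FPRAS unless NP = RP.

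A UCQ is *of Type I* if it has the form
$$\exists x\exists y\;\big[(R(x)\wedge\Phi_{\rm left})\vee\Phi_{\rm mid}\vee(\Phi_{\rm right}\wedge T(y))\big],$$
where each $\Phi$ is a disjunction of nonempty conjunctions of atoms $S_j(x,y)$. These are the duals of the bipartite queries of type I-I in [11].

**Theorem 2.1.**
1. *Every UCQ of Type I is easy on $\{0,c,1\}$ for every $c\le1/2$.*
2. *For every finite $\Pi$, some UCQ of Type I is easy on $\Pi$ and hard on $\{0,c\}$ for some $c$.*

**Theorem 2.2.** *There is a UCQ of arity 3 that is easy on $\{0,c,1\}$ for every $c\le1/2$ and hard on $\{0,c\}$ for every $c>1/2$.*

Our main result is the following.

**Theorem 2.3.** *From a polynomial $G$ with integer coefficients one can compute a UCQ $Q_G$ of arity 5 such that:*
1. *$Q_G$ is hard on $\{0,c\}$ for every $c>1/2$;*
2. *if $G$ has no zero in the natural numbers, then $Q_G$ is easy on $\{0,1/2,1\}$;*
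3. *if $G$ has such a zero, then $Q_G$ is hard on $\{0,1/2\}$.*

We rely on two published results.

**Fact A** [13]. It is undecidable whether an integer polynomial has a zero in the natural numbers.

**Fact B** [1]. Maximum independent set is APX-hard on graphs of maximum degree 3. Hence, for some constant $\eta>0$, it is NP-hard to estimate the independence number $\alpha(H)$ of such a graph $H$ with $\nu$ vertices within additive error $\eta\nu$.

Theorem 2.3 and Fact A give:

**Corollary 2.4.** *Unless P = NP, it is undecidable whether $\Pr(\neg Q)$ has an FPTAS on $\{0,1/2,1\}$, for a given UCQ $Q$ of arity 5. This holds even if $Q$ is promised to be hard for all $c>1/2$. It also holds for $\{0,1/2\}$, and for FPRAS in place of FPTAS unless NP = RP.*

A nonnegative matrix $A=(A_{st})_{s,t\in\{0,1\}}$ is *monotone* if it is nonincreasing in both indices.

**Definition 2.5.** A *test* consists of four UCQs $V_{00},V_{01},V_{10},V_{11}$, possibly with nullary symbols. They must be false on the empty world, and $V_{st}$ must imply $V_{s't'}$ whenever $s\le s'$ and $t\le t'$. The *small matrix* of the test on a database is the monotone matrix $T_{st}=\Pr(\neg V_{st})$.

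The test is *positive at $c$* if $\det T>0$ on some $\{0,c\}$-database. It is *nonpositive at $c$* if $\det T\le0$ on all $\{0,c,1\}$-databases.

We can now state the two technical results.

**Theorem 2.6.** *From a test of arity $a$ one can compute a UCQ $Q$ of arity $a+3$ such that:*
1. *if $c\le1/2$ and the test is nonpositive at $c$, then $Q$ is easy on $\{0,c,1\}$;*
2. *if $c\ge1/2$ and the test is positive at $c$, then $Q$ is hard on $\{0,c\}$.*

**Theorem 2.7.** *From an integer polynomial $G$ one can compute a test of arity 2 that is positive at every $c>1/2$. At $c=1/2$ it is positive if $G$ has a zero in the natural numbers, and nonpositive otherwise.*

Together they imply Theorem 2.3. For Theorem 2.2, take seven nullary symbols. Let $V_{00}$, $V_{01}=V_{10}$ and $V_{11}$ say that at least four, two and one of them hold, respectively. Then apply Lemma 1.1 and Theorem 2.6. It remains to prove Theorems 2.1, 2.6 and 2.7.

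## 3 Approximating Queries of Type I

### 3.1 Spin Systems

A *spin system* is a multigraph with rational weights $\pi_v(0),\pi_v(1)\ge0$ on each vertex $v$ and a monotone rational matrix $A^e$ on each edge $e=(u,v)$. Its value is
$$Z=\sum_{\sigma:V\to\{0,1\}}\ \prod_v\pi_v(\sigma_v)\prod_{e=(u,v)}A^e_{\sigma_u\sigma_v}.$$
For a nonzero monotone matrix put $\mu(A)=1-\max(A_{01},A_{10})/A_{00}$. The proof of the next lemma follows [12, 15].

**Lemma 3.1.** *Fix $\Lambda,\delta>0$ and $0<\gamma<1$. Then $Z$ has an FPTAS on the spin systems in which*

- *every vertex has $\pi_v(0)=0$ or $\pi_v(1)\le\Lambda\pi_v(0)$, and*
- *every nonsingular edge matrix satisfies $\mu(A)\ge\delta$ and $\Lambda|\det A|/A_{00}^2\le\gamma\,\mu(A)$.*

*Proof.* Fix every vertex with $\pi_v(0)=0$ to $1$. Its edges become constants or nonincreasing factors on single vertices. Loops and singular matrices are also products of such factors. If a factor is identically zero, then $Z=0$. Otherwise absorb the factors into the vertex weights.

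Now every vertex has $\lambda_v=\pi_v(1)/\pi_v(0)\in[0,\Lambda]$. Every edge matrix is nonsingular, so $A_{00},A_{01},A_{10}>0$, and we scale it to $A_{00}=1$. These properties survive fixing one end of an edge to either value.

Let $R_u\in[0,\Lambda]$ be the ratio of the contributions to $Z$ with $\sigma_u=1$ and with $\sigma_u=0$. Let $e_1,\dots,e_d$ be the edges at $u$, written with $u$ as the row index. Switching their $u$-ends from $0$ to $1$, one at a time, gives
$$R_u=\lambda_u\prod_{i=1}^d\varphi_i(R_i),\qquad \varphi_i(R)=\frac{A^{e_i}_{10}+A^{e_i}_{11}R}{1+A^{e_i}_{01}R}.\tag{1}$$
Here $R_i$ is the ratio of the other end of $e_i$ in a smaller system. In that system $u$ and $e_i$ are deleted, and the $u$-end of $e_j$ is fixed to $1$ for $j<i$ and to $0$ for $j>i$.

Write $A=A^{e_i}$ and $\delta'=\delta/(1+\Lambda)$. For $R\in[0,\Lambda]$,
$$1-\varphi_i(R)\ge\frac{\mu(A)}{1+A_{01}R}\ge\delta',\qquad 
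\Lambda|\varphi_i'(R)|=\frac{\Lambda|\det A|}{(1+A_{01}R)^2}\le\gamma\,(1-\varphi_i(R)).$$
So on $[0,\Lambda]^d$ the gradient of (1) has $\ell_1$-norm at most
$$\gamma\sum_i(1-\varphi_i)\prod_{j\ne i}\varphi_j\ \le\ \gamma\min\{1,\;d(1-\delta')^{d-1}\}\ \le\ (d+1)^{-\kappa}$$
for all $d\ge 1$, where $\kappa>0$ depends only on $\gamma$ and $\delta'$. The bound $1$ holds because the sum is the probability that exactly one of $d$ independent events occurs.

We estimate $R_u$ with a budget $t>0$. If $t\le1$, return $0$. Otherwise apply (1) to estimates of the $R_i$ with budget $t/(d+1)$. By induction, the estimate lies in $[0,\Lambda]$, its error is at most $\Lambda t^{-\kappa}$, and at most $t$ calls have budget above $1$. Bit lengths add along the recursion, so the time is polynomial in $t$ and the input.

Finally, $Z$ is the weight of the all-zero assignment times $\prod_i(1+R_{v_i})$, where $R_{v_i}$ is taken with $v_1,\dots,v_{i-1}$ fixed to $0$. Additive error $\varepsilon/(4|V|)$ in each ratio suffices, and a polynomial budget achieves it. ∎

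### 3.2 Wires

A *wire of length $n\ge2$* between formulas $s$ and $t$ is
$$(s\wedge S_1)\vee(S_1\wedge S_2)\vee\dots\vee(S_{n-1}\wedge S_n)\vee(S_n\wedge t),$$
where the $S_i=S_i(x,y)$ use fresh symbols. Fix values for $x,y$, and let $p_i$ be the probability of $S_i$. Let $W_{st}$ be the probability that the wire is false for given truth values $s,t$. The matrix $W$ is monotone. The wire is *intact* if all $p_i\in(0,1)$, and then $W$ is positive.

For a positive matrix let $\operatorname{cr}(A)=A_{00}A_{11}/(A_{01}A_{10})$. This *cross ratio* is multiplicative under entrywise products and is unchanged by scaling rows or columns.

**Lemma 3.2.**
1. *$\det W=(-1)^{n+1}\prod_ip_i(1-p_i)$. In particular, only intact wires are nonsingular.*
2. *$W_{1t}\le(1-p_1(1-p_2))\,W_{0t}$, and symmetrically at the other end.*
3. *An intact wire has $|\det W|\le W_{00}^2\prod_ip_i$. If $n$ is even, then also $1-\prod_ip_i\le\operatorname{cr}(W)<1$.*
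4. *For even $n$ there is $\xi_n>0$ such that $\operatorname{cr}(W)\le(1-c)^{\xi_n}$ whenever all $p_i=c\in[1/2,1)$.*

*Proof.* (1) The matrix $W$ is the alternating product of $n+1$ copies of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ and the matrices $\operatorname{diag}(1-p_i,p_i)$.

(2) Let $W'\ge W_{0t}$ be the probability that all disjuncts not involving $S_1,S_2$ are false. Then $W_{0t}-W_{1t}=p_1(1-p_2)W'$.

(3) Consider the worlds without odd-numbered tuples and the worlds without even-numbered tuples. They give $W_{00}^2\ge\prod_i(1-p_i)$. For even $n$ they also give $W_{10}W_{01}\ge\prod_i(1-p_i)$. Now use (1).

(4) Put $q=1-c$. A world counted in $W_{00}$ misses at least $n/2$ tuples, and one counted in $W_{11}$ misses at least $n/2+1$. Since $W_{10}W_{01}\ge q^n$, we get $\operatorname{cr}(W)\le4^nq$. Thus $\log\operatorname{cr}(W)/\log q$ is positive and continuous for $c\in[1/2,1)$, with lower limit at least $1$ as $c\to1$. Let $\xi_n$ be its infimum. ∎

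### 3.3 Proof of Theorem 2.1

(1) Condition on the unary tuples. This writes $\Pr(\neg Q)$ as the value of a spin system, with a vertex for each unary tuple and an edge between $R(u)$ and $T(v)$ for each pair of constants. As $c\le1/2$, we may take $\Lambda=1$.

Consider a nonsingular edge matrix $A$. Let $a$ and $b$ be the probabilities of $\Phi_{\rm left}$ and $\Phi_{\rm right}$ given $\neg\Phi_{\rm mid}$. Then $\mu(A)=\min(a,b)$, and $\det A/A_{00}^2$ is the conditional covariance of these two events. It is nonzero, so $a,b\in(0,1)$. It lies between $-ab$ and $\min(a,b)-ab$, so its absolute value is less than $\mu(A)$. Only finitely many matrices occur for fixed $Q$ and $c$, so Lemma 3.1 applies.

(2) Let $Q_n$ be the existential closure of the disjunction of two wires between $R(x)$ and $T(y)$, of lengths $n$ and $n+1$. Choose $\theta\in(0,1/2]$ with $\Pi\setminus\{0,1\}\subseteq[\theta,1-\theta]$, and treat each wire as an edge. By Lemma 3.2, a nonsingular edge has $\mu(W)\ge\theta^2$ and $|\det W|/W_{00}^2\le(1-\theta)^n$. For large $n$, Lemma 3.1 applies with $\Lambda=1/\theta$. Fix such an $n$.

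For hardness, take $H$ as in Fact B. Create a tuple $R(u)$ for each vertex. For each edge $e=uv$, create $T(e)$, the short wire on $(u,e)$, and the long wire on $(v,e)$. All these tuples get probability $c$.

The worlds falsifying $Q_n$ are the independent sets of the graph $H'$ obtained by putting $2n+2$ new vertices on each edge of $H$. This graph has $\nu'\le(3n+4)\nu$ vertices, and $\alpha(H')=\alpha(H)+(n+1)|E(H)|$. With $w=c/(1-c)>1$,
$$w^{\alpha(H')}\le(1-c)^{-\nu'}\Pr(\neg Q_n)\le2^{\nu'}w^{\alpha(H')}.$$
A factor-2 approximation gives $\alpha(H)$ within $(\nu'+1)/\log_2w$. This is at most $\eta\nu$ for a constant $c$ close enough to $1$. ∎

## 4 From Tests to Queries

In this section we prove Theorem 2.6.

### 4.1 The Query

Fix integers $C,K,\ell,n,m$, in this order, such that $n$ is even and
$$C\ge4/\eta,\quad K\xi_2\ge C+11,\quad \ell=C+12K+1,\quad n\ge\ell+3,\quad (m-1)\xi_n\ge C+11 .$$
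They depend neither on the test nor on $c$. Define
$$r(x)=\bigvee_{i=1}^{\ell}R_i(x),\qquad s_i=\exists u\,A_i(x,y,u)\quad(0\le i\le m),\qquad \sigma_j=s_1\wedge\dots\wedge s_j .$$
For $1\le j<m$, let $V^j_{st}$ be a copy of the test over fresh symbols, each with three additional leading arguments $x,y,u$. The query $Q$ is $\exists x\exists y$ applied to the disjunction of the following formulas.

- **Weights.** The formulas $s_i\wedge\exists u\,B_i(x,y,u)$, for $0\le i\le m$.
- **Outer wires.** $K$ wires of length 2 between $r(x)$ and $s_1$, and $K$ wires of length 2 between $s_0$ and $r(y)$.
- **Inner wires.** One wire of length $n$ between $s_i$ and $s_0$, for each $2\le i\le m$.
- **Tests.** For $1\le j<m$, the formula
$$\exists u\,\big[V^j_{00}\vee(\sigma_j\wedge V^j_{10})\vee(s_{j+1}\wedge V^j_{01})\vee(\sigma_j\wedge s_{j+1}\wedge V^j_{11})\big].$$

Every non-unary tuple belongs to the pair $(x,y)$ formed by its first two arguments. Condition on all values $r(x)$. Then $\Pr(\neg Q)$ is the value of a spin system whose vertices are the constants, with one monotone matrix $Y$ for each ordered pair. A pair without tuples has the all-ones matrix.

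To compute $Y$, condition also on $s_0,\dots,s_m$. The listed formulas then depend on disjoint sets of tuples, so $Y$ is a matrix product
$$Y=U\,M\,U',\qquad M_{s_1s_0}=\sum_{s_2,\dots,s_m}\ \prod_{i=0}^ma_i(s_i)\prod_{i=2}^mW^i_{s_is_0}\prod_{j=1}^{m-1}T^j_{\sigma_js_{j+1}}.\tag{2}$$
The factors are as follows.

- $U$ and $U'$ are the entrywise products of the matrices of the two groups of outer wires.
- $W^i$ is the matrix of the inner wire at $s_i$.
- $T^j$ is the entrywise product, over all $u$, of the small matrices of the $j$th test.
- $a_i(0)=\Pr(\neg s_i)$ and $a_i(1)=\Pr(s_i)\Pr(\neg\exists u\,B_i(x,y,u))$.

### 4.2 The Algorithm

Assume that $c\le1/2$, that the test is nonpositive at $c$, and that the input is a $\{0,c,1\}$-database. We first show that all inner wires together are no stronger than a single one.

**Lemma 4.1.** $|\det M|\le c^nM_{00}M_{11}$.

*Proof.* We may assume $M\neq0$. Each $T^j$ is monotone and satisfies $T^j_{00}T^j_{11}\le T^j_{01}T^j_{10}$. Hence
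$$T^j_{st}=T^j_{00}\,\alpha_j^s\beta_j^t\theta_j^{st}\qquad\text{with }\alpha_j,\beta_j,\theta_j\in[0,1],$$
where $0^0=1$. By Lemma 3.2, each $W^i_{st}$ is the product of a function of $s$, a function of $t$, and $\rho_i^{st}$, where $\rho:=1-c^n\le\rho_i\le1$.

Absorb the constants, the factors $\beta_j^{s_{j+1}}$ and the one-variable factors of the wires into the $a_i$. Since $\sigma_js_{j+1}=\sigma_{j+1}$,
$$M_{s_1s_0}=a_0(s_0)a_1(s_1)\sum_{s_2,\dots,s_m}\Gamma\cdot\prod_{i=2}^ma_i(s_i)\rho_i^{s_is_0},\qquad\Gamma=\prod_{j=1}^m\gamma_j^{\sigma_j},$$
for some $\gamma_j\in[0,1]$. If $s_1=0$, then $\Gamma=1$. If $s_1=1$, then telescoping gives
$$\Gamma=\gamma_1\cdots\gamma_m+\sum_{j=2}^m\gamma_1\cdots\gamma_{j-1}(1-\gamma_j)\,\mathbf 1[\text{one of }s_2,\dots,s_j\text{ is }0].\tag{3}$$

For $b\in\{0,1\}$, normalize the weights $a_i(s_i)\rho_i^{s_ib}$ to a product distribution on $s_2,\dots,s_m$. Let $z_i^b$ be the probability of $s_i=0$ under it, and let $E_b$ be the expectation of (3). Then $\rho z_i^1\le z_i^0\le z_i^1$.

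So a sample for $b=0$ is obtained from a sample for $b=1$ by keeping each zero independently with some probability at least $\rho$, and changing the other zeros to ones. Each event in (3) survives this step with probability at least $\rho$, and none is created. Therefore $\rho E_1\le E_0\le E_1$.

Up to nonnegative row and column factors, $M$ is $\left(\begin{smallmatrix}1&1\\E_0&E_1\end{smallmatrix}\right)$. Thus $\rho M_{00}M_{11}\le M_{01}M_{10}\le M_{00}M_{11}$. ∎

*Proof of Theorem 2.6(1).* The probability of $\neg r(x)$ is either $0$ or at least $2^{-\ell}$, so we take $\Lambda=2^\ell$.

Suppose $\det Y\ne0$. Then $U$ and $U'$ are nonsingular, so each group of outer wires contains an intact wire. Lemma 3.2(2) and monotonicity give $\mu(Y)\ge c(1-c)\ge c/2$.

Monotonicity also gives $|\det U|\le U_{00}U_{01}$ and $|\det U'|\le U'_{00}U'_{10}$. By Lemma 4.1,
$$|\det Y|\le c^n\,(U_{00}M_{00}U'_{00})\,(U_{01}M_{11}U'_{10})\le c^n\,Y_{00}^2 .$$
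Since $n\ge\ell+3$, we have $\Lambda c^n\le c/4$. Lemma 3.1 applies with $\delta=c/2$ and $\gamma=1/2$. ∎

### 4.3 The Reduction from Independent Set

Now assume that $c\ge1/2$ and that the test is positive at $c$. Put $q=1-c\le1/2$. All tuples created below have probability $c$.

The small matrix of the witnessing database is positive, because the empty world has positive probability. Up to a constant it is therefore $\alpha^s\beta^t\theta^{st}$, with $\alpha,\beta>0$ and $\theta>1$. Placing this database at $k$ values of $u$ makes $T^j$ its $k$th entrywise power.

With $k$ tuples in $A_i$ and $k'$ tuples in $B_i$, the ratio $a_i(1)/a_i(0)$ is $(q^{-k}-1)q^{k'}$. So we can place this ratio in $[\tau,\tau/q]$, for any $\tau>0$.

Let $\Omega_j(s_1,\dots,s_j)$ be the product of the factors $a_1,\dots,a_j$ and $T^1,\dots,T^{j-1}$ in (2).

**Lemma 4.2.** *For all $1\le j\le m$ and $\tau,\zeta>0$, the tuples can be chosen so that $\Omega_j(1,\dots,1)/\Omega_j(0,\dots,0)\in[\tau,\tau/q]$, and every other value of $\Omega_j$ is at most $\zeta$ times the smaller of these two.*

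*Proof.* The case $j=1$ was just shown. For the inductive step, normalize $\Omega_j(\mathbf 0)=1$ and write $\rho=\Omega_j(\mathbf 1)$. Let $o=a_{j+1}(1)/a_{j+1}(0)$, and use $k$ copies of the witness for $T^j$. Up to a common factor, the values of $\Omega_{j+1}$ at $(\mathbf0,0)$, $(\mathbf0,1)$, $(\mathbf1,0)$ and $(\mathbf1,1)$ are
$$1,\qquad o\beta^k,\qquad \rho\alpha^k,\qquad (o\beta^k)(\rho\alpha^k)\theta^k .$$

By induction, with a tolerance $\zeta'$, arrange that $\rho\alpha^k\in[\theta^{-k/2},\theta^{-k/2}/q]$. Choose $o$ so that the fourth value lies in $[\tau,\tau/q]$. Then $o\beta^k\le\tau\theta^{-k/2}/q$. All values not listed are at most $\zeta'\max(1,o\beta^k)$. It suffices to take $k$ large and $\zeta'$ small. ∎

**Lemma 4.3.** *There is a $\{0,c\}$-database on one pair whose matrix $Y$ is positive, has all entries at least $q^{4K}Y_{00}$, and satisfies $\operatorname{cr}(Y)\le q^{C+2}$.*

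*Proof.* Make all wires intact. The entries of $U$ and $U'$ lie in $[q^{2K},1]$, which gives the bound on the entries of $Y$.

Let $Y^*$ be the contribution to (2) of the assignments with $s_1=\dots=s_m$. Let $W^*$ be the entrywise product of the $m-1$ inner wire matrices. Then
$$Y^*=U\operatorname{diag}(\Omega_m(\mathbf0),\Omega_m(\mathbf1))\;W^*\operatorname{diag}(a_0(0),a_0(1))\;U'.$$
By Lemma 3.2(4), each of $U,W^*,U'$ has cross ratio at most $\epsilon^2$, where $\epsilon^2=q^{C+11}$. Up to row and column scalings, they are therefore matrices $X_i=\left(\begin{smallmatrix}\epsilon_i&1\\1&\epsilon_i\end{smallmatrix}\right)$ with $\epsilon_i\le\epsilon$.

By Lemma 4.2 and the choice of $a_0$, we can make $Y^*$ equal, up to such scalings, to
$$X_1\operatorname{diag}(1,t)\,X_2\operatorname{diag}(1,t')\,X_3\qquad\text{with }t,t'\in[1,1/q].$$
The off-diagonal entries of this product are at least $1$. Each diagonal entry is a sum of four terms, each at most $\epsilon q^{-2}$. Hence $\operatorname{cr}(Y^*)\le16\epsilon^2q^{-4}\le q^{C+3}$.

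The wire matrices are fixed and positive, so the other assignments change each entry by a factor $1+O(\zeta)$. Take $\zeta$ small. ∎

*Proof of Theorem 2.6(2).* Take $H$ as in Fact B, orient its edges, and put a copy of the fixed database of Lemma 4.3 on each edge. Give vertex $v$ exactly $k_v$ of the tuples $R_i(v)$. Up to a known positive factor, $\Pr(\neg Q)$ is
$$\Sigma=\sum_{I\subseteq V(H)}\operatorname{cr}(Y)^{e(I)}\prod_{v\in I}\lambda_v,\qquad\lambda_v=(q^{-k_v}-1)f_v .$$
Here $e(I)$ counts the edges inside $I$. The number $f_v\in[q^{12K},1]$ is a product of at most three ratios $Y_{10}/Y_{00}$ or $Y_{01}/Y_{00}$.

Choose the least $k_v$ with $\lambda_v\ge q^{-C}$. Then $2\le k_v\le\ell$, and $\lambda_v\le(1+1/q)q^{-C}\le q^{-C-2}$.

Since $\lambda_v\operatorname{cr}(Y)\le1$, removing from $I$ an endpoint of an edge inside $I$ does not decrease its term. So the largest term is attained at an independent set, and
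$$q^{-C\alpha(H)}\le\Sigma\le2^\nu q^{-(C+2)\alpha(H)}\le q^{-C\alpha(H)-3\nu}.$$
A factor-2 approximation gives $\alpha(H)$ within $(3\nu+1)/C\le\eta\nu$. ∎

## 5 Designing the Test

In this section we prove Theorem 2.7. We may assume that $G(X_1,\dots,X_k)$ is nonnegative and has degree at most 4. To arrange this, name the intermediate results of its evaluation by new variables and add up the squares of the resulting quadratic equations.

Let $h$ be a large integer, and put
$$N=8^h,\qquad b=15h,\qquad g=1-1/N .$$
We will need $h$ to satisfy finitely many explicit inequalities, all true for large $h$. A suitable value is therefore computable from $G$.

### 5.1 A Polynomial Inequality

A *configuration* consists of a number $z\in\{1,g,g^2,\dots\}$ and finite multisets $\mathcal M_1,\dots,\mathcal M_k$ of such numbers. For $e\in\{1,2,3,\infty\}$ define
$$\Psi_{i,e}=\prod_{x\in\mathcal M_i}\left(g+\frac{x^e}{N}\right),\qquad\text{with the convention }x^\infty=0 .$$
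An *admissible monomial* has the form $z^a\prod_{i=1}^k\prod_{l=1}^5\Psi_{i,e_{il}}$ with $0\le a\le6$.

**Lemma 5.1.** *One can compute an integer combination $F$ of admissible monomials such that $F>0$ on some configuration if and only if $G$ has a zero in $\mathbb N^k$. The absolute values of its coefficients sum to at most $C_GN^7$, where $C_G$ is computable from $G$ alone.*

*Proof.* Fix $i$ and omit it from the notation. For $e\le3$ let
$$p_e=\sum_{x\in\mathcal M}x^e,\qquad u_e=(N-1)\left(\frac{\Psi_e}{\Psi_\infty}-1\right)=(N-1)\left(\prod_{x\in\mathcal M}\Big(1+\frac{x^e}{N-1}\Big)-1\right).$$
Telescoping the product gives
$$p_e\le u_e\le p_e\left(1+\frac{u_e}{N-1}\right)\le p_e+u_e^2.\tag{4}$$

Let $X'$ be the multiplicity of $z$ in $\mathcal M$. Each ratio $t=x/z$ is an integer power of $g$, so either $t=1$ or $|t-1|\ge1/N$. Hence
$$0\le\frac{p_1}{z}-X'\le N^2\sum_{x\in\mathcal M}t(t-1)^2=N^2\,\frac{p_3-2zp_2+z^2p_1}{z^3}.$$
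Define
$$X=\frac{u_1}{z},\qquad \mathrm{Err}=\frac{u_1^2}{z}+N^2\,\frac{u_3-2zu_2+2zu_2^2+z^2u_1}{z^3}.$$
By (4) we obtain $0\le X-X'\le\mathrm{Err}$.

Now restore the index $i$. Choose an integer $B$ such that all partial derivatives of $G$ are bounded in absolute value by $B(1+\sum_iX_i)^3$ on the nonnegative orthant. Put
$$F_0=1-G(X_1,\dots,X_k)-B\Big(1+\sum_iX_i\Big)^3\sum_i\mathrm{Err}_i .$$
By the mean value theorem, $G(X'_1,\dots,X'_k)\le1-F_0$. So if $F_0>0$, this nonnegative integer is $0$.

Conversely, suppose $G(X_1',\dots,X_k')=0$. Let $\mathcal M_i$ consist of $X'_i$ copies of $z$, and let $z\to0$. Then $u_{i,e}=X_i'z^e+O(z^{2e})$. Therefore $X_i\to X_i'$, $\mathrm{Err}_i\to0$ and $F_0\to1$.

The expression $F_0$ has degree at most 5 in the $u_{i,e}$ and at most 6 in $1/z$. Hence $F=z^6\prod_i\Psi_{i,\infty}^5\cdot F_0$ is an integer combination of admissible monomials, and it has the sign of $F_0$. The coefficients of $F_0$ are $O(N^2)$, and each factor $u_{i,e}$ multiplies their absolute sum by at most $2N$. ∎

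Write $F=F^+-F^-$, where each side is a sum of exactly $L=N^{10}$ terms, and each term is an admissible monomial or $0$. This is possible once $C_GN^7\le N^{10}$.

### 5.2 Cells

Divide $\{1,\dots,7b\}$ into $b$ blocks of seven elements. For $d\in\{1,3\}$, let $\mathcal D_d$ be the family of subsets with at most $d$ elements in every block. Then
$$|\mathcal D_1|=8^b=N^{15},\qquad|\mathcal D_3|=64^b=N^{30}.$$
The families $\mathcal D_1$ and $\mathcal D_3$ have $7^b$ and $35^b$ maximal sets, respectively. These are the sets with exactly $d$ elements in every block.

List $\mathcal D_d$ in order of cardinality. Put $\operatorname{pos}_d(\omega)=j/|\mathcal D_d|$ if $\omega$ is the $j$th set in the list, and $\operatorname{pos}_d(\omega)=2$ if $\omega\notin\mathcal D_d$. This function is monotone under inclusion. The *inert* sets are
$$\mathcal I=\{\omega:\operatorname{pos}_1(\omega)\le g^{15}\}\subseteq\mathcal D_1 .$$
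The number of non-inert sets in $\mathcal D_1$ is $N^{15}-(N-1)^{15}$, which lies between $N^{14}$ and $15N^{14}$. Since $8^{14}<7^{15}$, we have $15N^{14}\le7^b$ for large $h$. Thus every non-inert set in $\mathcal D_1$ is maximal.

For a family $\mathcal F$, let $\mathcal F[J]$ denote the number of its members contained in $J$.

**Lemma 5.2.** *For large $h$, every $J\subsetneq\{1,\dots,7b\}$ satisfies $\mathcal D_3[J]\le\mathcal D_1[J]\cdot\mathcal I[J]$.*

*Proof.* Both $\mathcal D_3[J]$ and $\mathcal D_1[J]^2$ are products over the blocks. A block contributes the following factors.

| elements of $J$ in the block | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| factor of $\mathcal D_3[J]$ | 1 | 2 | 4 | 8 | 15 | 26 | 42 | 64 |
| factor of $\mathcal D_1[J]^2$ | 1 | 4 | 9 | 16 | 25 | 36 | 49 | 64 |

Let $p$ be the number of blocks in which $J$ has between one and six elements. Then $\mathcal D_3[J]\le(6/7)^p\,\mathcal D_1[J]^2$. It suffices to show that $\mathcal I[J]\ge(6/7)^p\,\mathcal D_1[J]$.

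If $J$ misses a block, then it contains no maximal set, and $\mathcal I[J]=\mathcal D_1[J]$. Otherwise $p\ge1$, and there are two cases.

- If $p\ge14$, use the sets that miss the first block. They are inert, and they form a fraction at least $1/8>(6/7)^{14}$ of the sets counted by $\mathcal D_1[J]$.
- If $p\le13$, then $\mathcal D_1[J]\ge N^{15}/4^{13}$. The non-inert fraction is at most $15\cdot4^{13}/N$, which is at most $1/7$ for large $h$. ∎

The vocabulary of the test consists of groups of $7b$ symbols each:

- a nullary group $\mathsf{root}$;
- a unary group $\mathsf{scale}$;
- for each $i\le k$, a unary group $\mathsf{mid}_i$ and a binary group $\mathsf{leaf}_i$.

A *cell* is a group applied to a tuple of constants, such as $\mathsf{leaf}_i(v,v')$. Its *content* in a world is the set of indices of its tuples that are present. By monotonicity, "the content has $\operatorname{pos}_d>t$" is a positive Boolean combination of the atoms of the cell.

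In a $\{0,1/2\}$-database, a cell is *full* if all its tuples have probability $1/2$, and *empty* if none has. The database is *regular* if every cell is full or empty.

A regular database determines a configuration. The number $z$ is $g$ raised to the number of full $\mathsf{scale}$ cells. Each full cell $\mathsf{mid}_i(v)$ adds one element to $\mathcal M_i$, namely $g$ raised to the number of full cells $\mathsf{leaf}_i(v,v')$. Every configuration arises in this way.

**Lemma 5.3.** *Let $f$ be an admissible monomial and $d\in\{1,3\}$. One can compute a UCQ $K_{d,f}$ with the following properties.*
1. *It is built from conditions $\operatorname{pos}_d>t$, with $t\ge g^{15}$, on cells other than $\mathsf{root}$.*
2. *On a regular database, conditioned on all contents lying in $\mathcal D_d$, the probability of $\neg K_{d,f}$ is the value of $f$.*

*Proof.* Let $f=z^a\prod_i\prod_{l=1}^5\Psi_{i,e_{il}}$. Let $E_i$ be a sum of five independent variables, where the $l$th is $e_{il}$ with probability $1/N$ and $0$ otherwise. Then $E_i\in\{0,\dots,15,\infty\}$ and
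$$\mathbb E[x^{E_i}]=\prod_{l=1}^5\left(g+\frac{x^{e_{il}}}{N}\right).$$
Put $t_{i,j}=\Pr(E_i\le j)\ge g^5$. Let $K_{d,f}$ be the disjunction of $\exists v\,[\operatorname{pos}_d(\mathsf{scale}(v))>g^a]$ and, for every $i$, the formula
$$\exists v\,\Big[\operatorname{pos}_d(\mathsf{mid}_i(v))>t_{i,15}\ \vee\bigvee_{j=1}^{15}\Big(\operatorname{pos}_d(\mathsf{mid}_i(v))>t_{i,j-1}\wedge\exists v'\,\operatorname{pos}_d(\mathsf{leaf}_i(v,v'))>g^j\Big)\Big].$$

All thresholds are multiples of $N^{-15}$. Under the conditioning, the contents of the full cells are independent and uniform in $\mathcal D_d$. So a full cell has $\operatorname{pos}_d\le t$ with probability exactly $t$, for each threshold $t$. An empty cell exceeds no threshold.

The first disjunct is therefore false with probability $z^a$. Now take a full cell $\mathsf{mid}_i(v)$ that represents $x\in\mathcal M_i$. The probability that its bracket is false depends on its position:

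- it is $1$ if the position is at most $t_{i,0}$;
- it is $x^j$ if the position lies in $(t_{i,j-1},t_{i,j}]$;
- it is $0$ if the position exceeds $t_{i,15}$.

The average is $\mathbb E[x^{E_i}]$. Multiplying over all $v$ and $i$ gives $f$. ∎

We also set $K_{d,0}=\mathrm{true}$, so that the lemma covers the term $0$.

### 5.3 Proof of Theorem 2.7

We attach the terms of $F$ as *labels* to distinct maximal sets.

- Each term of $F^-$ labels one non-inert set of $\mathcal D_1$. There are enough such sets, since $L\le N^{14}$.
- Each term of $F^+$ labels $8^b$ maximal sets of $\mathcal D_3$. There are enough such sets, since $8^bL=32^b\le35^b$.

Let $O_d$ be the UCQ stating that some cell has content outside $\mathcal D_d$. Define
$$O_d^*=O_d\vee\bigvee_{\omega}\big(\text{the content of }\mathsf{root}\text{ contains }\omega\ \wedge\ K_{d,\operatorname{label}(\omega)}\big),$$
where $\omega$ ranges over the labelled maximal sets of $\mathcal D_d$. The test is
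$$V_{00}=O_3^*,\qquad V_{10}=O_1,\qquad V_{01}=O_1^*,\qquad V_{11}=\text{“some tuple is present”}.$$
No member of $\mathcal D_1$ contains a maximal set of $\mathcal D_3$. Hence $V_{00}\Rightarrow V_{10}\Rightarrow V_{01}\Rightarrow V_{11}$, and this is a test of arity 2.

**The case $c>1/2$.** Give probability $c$ to the seven tuples of one block of $\mathsf{root}$, and $0$ to all other tuples. No labelled set can occur. So $\det T$ is the number $D$ of Lemma 1.1, which is positive.

**Regular databases at $c=1/2$.** Suppose there are $j$ full cells, and let $\beta=2^{-7bj}$. Then $T_{11}=\beta$ and $T_{10}=8^{bj}\beta$.

If $\mathsf{root}$ is empty, then $T_{00}=64^{bj}\beta$ and $T_{01}=8^{bj}\beta$, so $\det T=0$.

Suppose $\mathsf{root}$ is full. Labelled sets are maximal, so a content in $\mathcal D_d$ contains one only by being equal to it. For both values of $d$, each term is selected with conditional probability $8^{-b}$. By Lemma 5.3,
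$$T_{00}=64^{bj}\beta\,\big(1-8^{-b}L+8^{-b}F^+\big),\qquad T_{01}=8^{bj}\beta\,\big(1-8^{-b}L+8^{-b}F^-\big).$$
Therefore
$$\det T=64^{bj}\beta^2\,8^{-b}\,F .$$
By Lemma 5.1, some regular database has $\det T>0$ if and only if $G$ has a zero in $\mathbb N^k$.

**Arbitrary databases at $c=1/2$.** It remains to show that if some $\{0,1/2,1\}$-database has $\det T>0$, then so does a regular one. Such a database has no tuple of probability $1$, since that would give $T_{11}=0$.

Suppose that some cell is neither full nor empty. Let $J$ be the set of indices of its tuples of probability $1/2$. Let $T'$ be the small matrix after these tuples are deleted, and put $\pi=2^{-|J|}$. Then
$$T_{11}=\pi T'_{11},\qquad T_{10}=\pi\,\mathcal D_1[J]\,T'_{10},\qquad T_{00}\le\pi\,\mathcal D_3[J]\,T'_{00},\qquad T_{01}\ge\pi\,\mathcal I[J]\,T'_{01}.$$

The two equalities follow from independence. For the first inequality, a world falsifying $V_{00}$ has the content of the cell in $\mathcal D_3$, and it still falsifies $V_{00}$ when the cell is emptied. For the second, an inert content lies in $\mathcal D_1$, contains no labelled set, and exceeds no threshold. So $V_{01}$ treats it exactly like the empty content.

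By Lemma 5.2,
$$\det T\le\pi^2\,\mathcal D_1[J]\,\mathcal I[J]\,\det T' .$$
Hence $\det T'>0$. Repeating this step leads to a regular database with positive determinant. This proves Theorem 2.7, and with it Theorem 2.3. ∎

## 6 Conclusions

For exact evaluation of UCQs, the probabilities $\{0,c,1\}$ are as hard as arbitrary ones, whatever the value of $c$, and the hard queries can be recognized. Unless P = NP, all three properties fail for the relative approximation of dual queries. No finite set of values is as hard as the general case for all queries, the complexity can change exactly at $1/2$, and the complexity at $1/2$ is undecidable.

Our undecidability proof uses unions of queries, arity five, and the value $1/2$. We leave open whether it extends to a single conjunctive query or to other values of $c$, and whether approximability is decidable for the bipartite queries of Type II in [11].
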